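# Typical Latency with Credit Based Shapers and Asynchronous Traffic Shaping: A Phase Transition for Many Independent Flows from One Host

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interleaved regulator placed after a FIFO system does not increase the worst-case delay. We ask what it does to the delay of a typical packet. We consider $N$ independent on-off flows that leave one host and cross a route of Credit Based Shapers and interleaved regulators, which no other traffic of their class joins. Flow rates scale as $1/N$, on-periods contain boundedly many packets, and control traffic is absent or uses its reserved rate. If the packet spacings within a flow have a bounded density, a typical packet spends $(1/\theta-1/\gamma)^+\log N+o(\log N)$ in a regulator. Here $\theta$ is the Cramér–Lundberg exponent of the upstream queue, and $\gamma$ is the rate of packet pairs that meet their regulation constraint with equality. These terms add up along the route, while the time spent in the class queues is $o(\log N)$. The mean latency is bounded in $N$ if $\gamma<\theta$ at every hop. It is also bounded, at every load below one, if the spacings are drawn from a fixed finite set.

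## I. Introduction

In Time-Sensitive Networking (TSN), Asynchronous Traffic Shaping (ATS) restores the contract of every flow at every switch. It uses the interleaved regulator of Specht and Samii [2], which stores many flows in one FIFO queue and examines only the head packet. Le Boudec [3] proved in general that such a regulator adds nothing to the worst-case delay of a FIFO system that precedes it. Mohammadpour, Stai, Mohiuddin and Le Boudec [1] built on this to bound latency and backlog in networks that combine ATS with the Credit Based Shaper (CBS).

Later work refined the delay bounds [4], [5] and showed that the regulator can be unstable with nonideal clocks or after a non-FIFO system [6], [7]. These results concern the worst case, which for $N$ flows is of the order of $N$ packet transmission times per hop. Independent flows rarely approach this value in a FIFO queue [8], [9]. A regulator, however, has memory. A late packet can make later packets of its own flow late, these block packets of other flows, and so on. Mean delays under ATS have been simulated [10], but we know of no analysis of this propagation. Our goal is to decide whether shaping is also free for a typical packet.

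We trace the delay of one packet backward through the max-plus recursion of [3], and compare the packets that can influence it with a branching process. Comparisons of this kind are known for queues with synchronization, where they lead to higher-order Lindley equations [11], [12], and for distances in small-world networks [13]. We borrow this idea from those works. In our problem the branching process may predict an infinite delay in a stable network, and the answer then depends on where the approximation saturates.

All our results are for the model of Section II: independent on-off flows from one host, on a route without merging traffic of the same class, as $N\to\infty$. The contributions are as follows.

i) When packet spacings have a bounded density, we find the exact coefficient of $\log N$ in the response time of every regulator and in the end-to-end latency. It is positive precisely when an explicit threshold is exceeded. Strictly below the thresholds, the mean latency is bounded (Theorem III.2).

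ii) We show that the growth requires both interleaving and diversity of spacings. It disappears if the spacings lie in a fixed finite set, if the regulators are removed or, on the first hop, if they are per-flow (Theorem III.3).

iii) In the setting of i), we find how many regulator queues keep the mean delay of the first hop bounded. This number does not depend on $N$ (Corollary III.4).

iv) In the same setting, we obtain the mean backlogs up to $o(\log N)$ (Corollary IV.1).

The model is in Section II, the results on delay in Section III, and those on backlog in Section IV. Section V evaluates the threshold in examples and Section VI concludes. The main proofs are in the appendices.

## II. System Model

### A. Architecture of the Route

A host emits $N$ flows of one Audio-Video Bridging class. We follow a route of links $1,\dots,H$ that starts at this host, with $H$ fixed. Flows may leave the route, but no other flow of the class joins it. Thus the sets $F_h$ of flows on link $h$ satisfy $F_1\supseteq\dots\supseteq F_H$. We put $F_{H+1}=\emptyset$.

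Nodes are as in [1]. *Port* $h$ consists of the class queue and CBS of link $h$, followed by bounded transmission and processing delays. The link also carries control-data traffic (CDT) and other classes, with bounded packet sizes. The CDT has an affine arrival curve of rate $r_h^{\rm CDT}$, and the credit is frozen while CDT is transmitted. By [1, Theorem III.1], the class receives a rate-latency service curve of rate

$$R_h=\frac{I_h\,(c_h-r_h^{\rm CDT})}{I_h-S_h},$$

where $c_h$ is the line rate and $I_h,S_h$ are the idle and send slopes.

We assume that CDT uses its reservation: at least $r_h^{\rm CDT}t-b'$ bits of it are sent in every interval of length $t$, for a constant $b'$. This covers periodic CDT and the absence of CDT ($r_h^{\rm CDT}=0$).

For $h<H$, *regulator* $h$ is the interleaved regulator between ports $h$ and $h+1$. It handles the flows of $F_{h+1}$.

### B. Flow Regulation

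We first describe a *reference flow*. It draws a random *profile* once and for all. The profile specifies the last link of the route that the flow uses, its regulation type, its rate $r$, and the laws of its trains and pauses. The type is either length rate quotient (LRQ) or leaky bucket (LB) with burst $b$. Link $H$ is used with positive probability.

Given the profile, the flow is a stationary alternation of independent *trains* and *pauses*. A train has packets of sizes $l_1,\dots,l_K$, emitted at offsets $0=d_1<\dots<d_K$. With $e_i=(l_1+\dots+l_{i-1})/r$, it lasts $e_{K+1}$ and satisfies

$$d_i=e_i\quad\text{(LRQ)},\qquad e_i-\frac{b-l_i}{r}\le d_i\le e_i\quad\text{(LB)}.\tag{1}$$

A train is therefore a period in which the source obeys its contract and forfeits none of its allowance. We assume that, for a constant $C_0$:

- $K$, $b$, $l_i$, $1/l_i$, $1/r$ and $1/(d_{i+1}-d_i)$ are at most $C_0$;
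- $r\le R_h-1/C_0$ on every link $h$ that the flow uses;
- pauses have a density that vanishes on $[0,1/C_0]$ and is at most $C_0e^{-t/C_0}$.

The $N$ flows are independent copies of the reference flow, **slowed down by a factor $N$**. Times are multiplied by $N$, the rate becomes $r_f=r/N$, and sizes and bursts are unchanged. Up to a change of time unit, this is the same as fixed flows on links whose speed grows like $N$.

Let $A_n$ be the emission time of packet $n$, with packets numbered in order of emission. For packets $m<n$ of one flow $f$, the contract demands the separation

$$\pi(m,n)=\frac1{r_f}\sum_{m\le k<n}l_k\quad\text{(LRQ)},\qquad \pi(m,n)=\frac1{r_f}\Big(\sum_{m\le k\le n}l_k-b\Big)\quad\text{(LB)},$$

where the sums are over packets of $f$. As in [1], regulators use the same parameters as the source. If packets enter a regulator at times $D_n$, their release times are the least solution [3] of

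$$E_n\ge D_n,\qquad E_n\ge E_m\ \ (m<n),\qquad E_n\ge E_m+\pi(m,n)\ \ (m<n\text{ in one flow}).\tag{2}$$

### C. Other Notation and Definitions

The *slack* of two packets of a flow is $\sigma(m,n)=A_n-A_m-\pi(m,n)$. By (1),

$$\sigma(m,n)=x_m+y_n+(\text{total length of the pauses between }m\text{ and }n).\tag{3}$$

For LRQ, $x_i=y_i=0$. For LB, $x_i=N(e_i-d_i)\ge0$ and $y_i=N(b-l_i)/r-x_i\ge0$. The pair is *tight* if $\sigma(m,n)=0$.

The following quantities are averaged over profiles and do not depend on $N$.

- $\psi_h(\varphi)$ is the mean, per unit time, of the sum of $e^{\varphi l/R_h}-1$ over the packets of $F_h$, where $l$ is the packet size. The load is $\rho_h=\psi_h'(0)<1$.
- $\theta_h$ is the unique positive solution of $\psi_h(\theta)=\theta$.
- $\gamma_h$ is the mean number of tight pairs per unit time in $F_{h+1}$. Thus $\gamma_1\ge\dots\ge\gamma_H=0$.
- $\xi_h=(1/\theta_h-1/\gamma_h)^+$, with $\xi_h=0$ if $\gamma_h=0$.

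The traffic is *diffuse* if its spacings have a bounded density, in the following sense. In the reference flow, consider the pairs of packets of a common train whose distance lies in a Borel set $B$. Their mean number per unit time is at most a constant times the Lebesgue measure $|B|$. Examples are LRQ flows with independent packet sizes of bounded density, and LRQ flows with one packet size and a random rate of bounded density.

We consider a steady state in which the other classes are jointly stationary with the flows. The *tagged packet* is a typical packet of $F_H$, emitted at time $0$, and $\mathbb P,\mathbb E$ refer to the corresponding Palm probability [14]. Under it, the other $N-1$ flows are independent of the tagged flow and keep their stationary law. The tagged packet spends time $X_h$ in port $h$ and $Y_h$ in regulator $h$. Its end-to-end latency is $\Delta=\sum_{h\le H}X_h+\sum_{h<H}Y_h$.

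Throughout, $C$ denotes constants that do not depend on $N$.

## III. Typical Delay in TSN

We first reduce the CBS to a constant-rate server. We then give the main result, and finally examine which features of the system cause it.

### A. Two-Sided Characterization of the CBS

A service curve bounds departure times from above only. We also need a bound from below.

**Theorem III.1.** *Assume that CDT uses its reservation. Number the packets of the class at port $h$ consecutively, and let $A'_n$ and $D_n$ be their times of entry and exit. Then, for a constant $C$ that does not depend on the traffic,*

$$\Big|D_n-\max_{m\le n}\Big(A'_m+\frac1{R_h}\sum_{k=m}^{n-1}l_k\Big)\Big|\le C.\tag{4}$$

The upper bound on $D_n$ is from [1]. See Appendix A for the proof.

### B. Response Time in the Regulators and End-to-End Latency

**Theorem III.2.** *Consider the model of Section II with diffuse traffic.*

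*(a) As $N\to\infty$, the following limits hold in $L^1$, hence in probability and in expectation:*

$$\frac{X_h}{\log N}\to0,\qquad \frac{Y_h}{\log N}\to\Big(\frac1{\theta_h}-\frac1{\gamma_h}\Big)^+,\qquad \frac{\Delta}{\log N}\to\sum_{h=1}^{H-1}\Big(\frac1{\theta_h}-\frac1{\gamma_h}\Big)^+ .$$

*(b) If $\gamma_h<\theta_h$ for all $h<H$, then $\sup_N\mathbb E\Delta<\infty$.*

See Appendix B for the proof.

*Remark.* The formula can be read as follows. The later packet of a tight pair inherits the whole delay of the earlier one, although they are of order $N$ time units apart. A packet also inherits the delay of any packet ahead of it in the regulator, less the difference of their emission times. At a total loss $y$, the tagged packet can thus inherit from about $e^{\gamma y}$ distant instants. The largest queueing delay found at these instants is about $\gamma y/\theta$, which exceeds the loss when $\gamma>\theta$. The growth stops at about $N$ instants, that is, at $y=(\log N)/\gamma$.

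*Remark.* Above the threshold, the large mean is not due to rare packets. All but a vanishing fraction of the packets wait $(\xi_h+o(1))\log N$ in regulator $h$.

### C. Configurations with Bounded Mean Delay

**Theorem III.3.** *Consider the model of Section II, with arbitrary $\gamma_h$ and $\theta_h$.*

*(a) If all spacings $d_{i+1}-d_i$ of the reference flow belong to a fixed finite set, then $\sup_N\mathbb E\Delta<\infty$.*

*(b) If all regulators are removed, then $\sup_N\mathbb E\Delta<\infty$.*

*(c) If regulator 1 is replaced by per-flow regulators, then $\sup_N\mathbb E(X_1+Y_1)<\infty$.*

See Appendix C for the proof. The bound in (a) depends on the finite set. Part (a) also shows that the diffuseness assumption cannot be dropped from Theorem III.2.

One queue per flow is far more than is needed.

**Corollary III.4.** *Let the traffic be diffuse, and assign the flows of $F_2$ independently and uniformly to $k$ parallel interleaved regulators after port 1. The mean delay through port 1 and these regulators is bounded in $N$ if $k>\gamma_1/\theta_1$. It equals $(1/\theta_1-k/\gamma_1+o(1))\log N$ if $k<\gamma_1/\theta_1$.*

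*Proof.* Include the assignment in the profile. Apply Theorem III.2 with $H=2$ and with $F_2$ replaced by the flows of one regulator. This leaves $\theta_1$ unchanged and divides $\gamma_1$ by $k$. ∎

## IV. Mean Backlog

The worst-case backlog bounds of [1] are of order $N$, for both the class queue and the regulator. The time averages distinguish the two.

**Corollary IV.1.** *With diffuse traffic, the mean backlog of regulator $h$ is $\rho_{h+1}R_{h+1}(\xi_h+o(1))\log N$ bits. The mean backlog of the class in port $h$ is $o(\log N)$.*

*Proof.* By Little's formula with weights [14], the mean backlog of regulator $h$ is the packet rate of $F_{h+1}$ times $\mathbb E[lY_h]$, for a typical packet of $F_{h+1}$ of size $l$. Sizes are bounded, so Theorem III.2 with $H=h+1$ gives $\mathbb E[lY_h]=(\xi_h+o(1))\,\mathbb E[l]\log N$. The bit rate of $F_{h+1}$ is $\rho_{h+1}R_{h+1}$. The port is treated in the same way, with $H=h$. ∎

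## V. Case Study

We consider the first hop, with $F_2=F_1$ and load $\rho$. All packets have the same size $l$, and we put $s=l/R_1$. Let $\kappa>0$ be the mean number of tight pairs per packet. Then $\gamma_1=\kappa\rho/s$ and $\psi_1(\varphi)=(\rho/s)(e^{\varphi s}-1)$. By convexity, $\gamma_1>\theta_1$ is equivalent to $\psi_1(\gamma_1)>\gamma_1$, that is, to

$$\rho>\rho^*=\frac{\log(1+\kappa)}{\kappa}.\tag{5}$$

### A. LRQ Flows

Suppose that every source sends frames of $K$ packets at its contract rate, and that the rates have a bounded density. All pairs within a frame are tight, so $\kappa=(K-1)/2$.

| Packets per frame $K$ | 2 | 3 | 5 | 11 | 21 |
|---|---|---|---|---|---|
| Critical load $\rho^*$ | 0.811 | 0.693 | 0.549 | 0.358 | 0.240 |

For $K=21$ and $\rho=0.8$ we find $\theta_1s\approx0.431$ and $\gamma_1s=8$. To leading order, a typical packet waits $2.20\,s\log N$ in the regulator. By Corollary III.4, nineteen regulator queues keep the mean delay bounded in $N$, and eighteen do not.

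### B. LB Flows

By (3), two packets of a train form a tight pair exactly when the earlier one finds the bucket full and the later one leaves it empty. If only the first packet of each train finds it full, then $\kappa<1$. For diffuse traffic of this kind, (5) shows that the mean delay is bounded at every load $\rho\le\log2$.

If the sources never empty their buckets, then $\gamma_1=0$. The logarithmic growth is thus a property of sources that use their contract in full.

## VI. Conclusion

For many independent flows with diffuse spacings, on a route without merging traffic, interleaved regulation has a phase transition. Strictly below it, the mean latency is bounded in $N$. Above it, a regulator holds almost every packet for a time of order $\log N$, with an explicit constant. At the threshold we have proved only that this time is $o(\log N)$. Its exact order there remains open, as does the case of merging traffic, in which the packet order depends on the delays.

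## Appendix A: Proof of Theorem III.1

We drop the index $h$. Let $Q_n$ be the time at which packet $n$ starts transmission. Since $D_n-Q_n$ is bounded, it suffices to prove (4) for $Q_n$. By [1, Theorem III.1 and Lemma B.2], some $m\le n$ satisfies $Q_n\le A'_m+T+\sum_{k=m}^{n-1}l_k/R$, where $T$ is the latency of the service curve.

Conversely, fix $m\le n$, and put $t=Q_n-A'_m$ and $L=\sum_{k=m}^{n-1}l_k$. During $[A'_m,Q_n]$ the class transmits for a time of at least $L/c$, and the credit is frozen for at least $(r^{\rm CDT}t-b')/c$. The credit starts at no more than a constant $V^{\max}$ [1, Appendix A] and ends nonnegative. Resets only lower it. Hence

$$0\le V^{\max}+I\Big(t-\frac{r^{\rm CDT}t-b'}{c}\Big)-(I-S)\frac Lc,$$

which gives $t\ge L/R-C$. ∎

## Appendix B: Proof of Theorem III.2

We represent the delay as a supremum over paths, bound it from above, and then construct a path that matches the bound. The proof uses Lemmas B.1–B.4, which follow it. Each lemma relies only on later ones.

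Let $N$ be large and $\Lambda=(\log N)^2$. Two packets of a flow are at least $N/C_0$ apart, and a train lasts at most $CN$. For an interval $B$, let $W_h(B)$ be the total size of the packets of $F_h$ emitted in $B$, divided by $R_h$. An *integer interval* is one with integer endpoints.

### Path representation

Every link carries its packets in order of emission. Define an *ideal network* by replacing each port with the maximum in (4). This map and the regulator map (2) are monotone and commute with time shifts, so they do not increase distances in the supremum norm. All times in the real and ideal networks therefore differ by at most $C$, and we work with the ideal one.

Let $Z_h$ and $Z'_h$ be the times at which the tagged packet leaves port $h$ and regulator $h$, with $Z'_0=0$.

A *path* starts at the tagged packet and goes backward through levels $h=H,\dots,1$. At level $h$ it first makes finitely many *moves* among the packets of $F_{h+1}$, and none if $h=H$. A move from $n$ to an earlier packet $m$ is of one of two kinds:

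- a *step*, of cost $A_n-A_m$;
- a *jump*, allowed if $m$ and $n$ belong to one flow, of cost $\sigma(m,n)$.

The level ends with one *run*, from the current packet $n$ to a packet $m\le n$ of $F_h$. The run has *window* $[A_m,A_n)$, length $v_h=A_n-A_m$, and gain $G_h=W_h([A_m,A_n))-v_h$.

The *value* of a path is its total gain minus its total cost. Subtracting emission times in (2) and (4), and unfolding the recursions, shows that $Z_H$ is the supremum of the values of all paths. The same holds for $Z'_{H-1}$ with level $H$ omitted. We write $w_h$ for the cost of the steps at level $h$, $j$ for the total number of jumps, and $u=\sum_h(w_h+v_h)$.

Each of the following operations within a level reduces the number of moves without lowering the value:

- merging two consecutive steps;
- absorbing a final step into the run;
- when two jumps $p\to q$ and, later in the path, $p'\to q'$ lie within the same train, replacing the stretch from $p$ to $q'$ by one jump. By (3), $\sigma(q',p)\le\sigma(q,p)+\sigma(q',p')$.

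A path is *admissible* if none of these operations applies and its value is nonnegative. The path that stays at the tagged packet has value $0$, so $Z_H$ is the supremum over admissible paths.

Put $\xi=\xi_1+\dots+\xi_{H-1}$. We shall prove

$$\mathbb E\big(Z_H/\log N-\xi\big)^+\to0,\qquad \mathbb P\big(Z'_{H-1}<(\xi-\zeta)\log N\big)\to0\quad\text{for all }\zeta>0.\tag{6}$$

Since $0\le Z'_{H-1}\le Z_H$, both variables, divided by $\log N$, then converge to $\xi$ in $L^1$. The same follows for every initial part of the route, because a typical packet of $F_H$ is a typical packet of $F_h$ conditioned on an event of fixed positive probability. Taking differences gives (a).

### Upper bound

Fix a small $\varepsilon>0$, and put $a_h=\gamma_h+\varepsilon$ and $\varphi_h=\min(a_h,\theta_h-\varepsilon)$. Lemmas B.1 and B.2 provide an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=O(N^{-2})$ and a variable $M\ge0$ with $\mathbb EM\le C$. On $\mathcal G$, every admissible path satisfies

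$$P_k:=\sum_{h=k}^H(\varphi_hG_h-a_hw_h)\le M+C\qquad(1\le k\le H).$$

The numbers $1/a_k$ are nondecreasing in $k$. Summation by parts gives

$$\sum_h\frac{\varphi_hG_h-a_hw_h}{a_h}=\frac{P_1}{a_1}+\sum_{k=2}^H\Big(\frac1{a_k}-\frac1{a_{k-1}}\Big)P_k\le\frac{M+C}{a_H}.$$

The value of the path is therefore at most

$$\frac{M+C}{\varepsilon}+\sum_h\Big(1-\frac{\varphi_h}{a_h}\Big)G_h.\tag{7}$$

By Lemma B.3(a), $Z_H\le CN$ always, so $\mathcal G^c$ contributes $o(1)$ to $\mathbb EZ_H$. If $\gamma_h<\theta_h$ for all $h$, then $\varphi_h=a_h$ for small $\varepsilon$, and (7) proves (b).

In general, Lemma B.2 places all windows in $[-CN\Lambda^2,0]$ and bounds their lengths by $C\Lambda$. Enlarge each window to an integer interval, which increases its length by at most $2$. There are at most $CN\Lambda^3$ such intervals. By Lemma B.3(c) and a union bound, on $\mathcal G$ all admissible paths satisfy

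$$G_h\le\theta_h^{-1}\log(N\Lambda^3)+M',$$

for some $M'\ge0$ with $\mathbb EM'\le C$. The coefficients in (7) are nonnegative, and $(1-\varphi_h/a_h)/\theta_h\to\xi_h$ as $\varepsilon\to0$. This proves the first part of (6).

### Lower bound

Fix a small $\varepsilon>0$ and put $\alpha=1-\varepsilon$. A Poisson variable of mean $\alpha N$ is at most $N-1$ with probability tending to one. Deleting flows only removes paths and lowers gains. We may therefore assume that the untagged flows form a Poisson process on the space of trajectories, with $\alpha N$ points on average.

We reveal this process on a sequence of disjoint sets, each determined by what was revealed before. Given the past, its restriction to the next set is Poisson with the restricted intensity.

**Lanes.** A *lane* is an interval $[a-\Lambda,a]$ with *top* $a$. It contains a moving point, its *head*, which starts at $a$. Tops will be more than $\Lambda$ apart. Let $U$ be the union of the intervals $[a-\Lambda,a+\Lambda]$ over all lanes created so far. Some lanes are *active*.

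A head $t$ has *score* $z$ if some partial path, ready to continue at the current level, ends at a packet $m$ with $A_m\ge t$ and has value at least $z+(A_m-t)$. Initially there is one active lane, with top $0$ and score $0$.

An *advance by $\tau$* proceeds as follows. Each active head $t$ defines a *cell* $[t-\tau,t)$. We reveal the flows that have exactly one packet in $U$, with that packet in a cell. We then move the active heads down by $\tau$.

Heads will move by $O(\log N)$ in total, so they stay in their lanes and all cells are disjoint. A trajectory in the set of an earlier advance has a packet in an earlier cell. That cell lies in $U$ and is disjoint from the present cells. Hence the revealed sets are disjoint.

We treat the levels $h=H-1,\dots,1$ in turn. If $\xi_h=0$, the path stays where it is. Otherwise we perform the two stages below. We condition on the success of the previous levels, which leave one active lane and $n'\le HN^{1-\varepsilon}\log N$ inactive ones.

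**Stage 1: branching.** Put $\mu=1+\alpha\gamma_h\varepsilon$, and perform $k^*=\lfloor(1-\varepsilon)\log N/\log\mu\rfloor$ advances by $\varepsilon$.

In each advance, for every revealed packet $p$ of $F_{h+1}$ in a cell, every $q$ with $\sigma(q,p)=0$ is a *candidate*. We discard the candidates that lie within $\Lambda$ of a candidate from another flow. The emission times of the others become tops of new active lanes. Candidates lie outside $U$, and those of one flow are at least $N/C_0$ apart, so the tops remain separated. A step to $p$ followed by a jump of zero cost reaches $q$. Thus, if all active heads had score $z$ before the advance, all have score $z-\varepsilon$ after it.

Let $n_k$ be the number of active lanes after $k$ advances. Let $\nu(i)$ be the rate of packets of $F_{h+1}$ that have exactly $i$ tight predecessors, so that $\sum_ii\nu(i)=\gamma_h$. Given the past, the next number of candidates is compound Poisson, with Lévy measure at most $n_k\alpha\varepsilon\nu$.

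We can therefore couple $n_k\le\tilde n_k$, where $\tilde n_k$ is a Galton–Watson process whose offspring number is $1$ plus a compound Poisson variable of Lévy measure $\alpha\varepsilon\nu$. This offspring number is never zero, and has mean $\mu>1$ and finite variance. Hence $\tilde n_k/\mu^k$ converges almost surely and in $L^2$ to a positive limit [16].

We next bound the losses, using (9). The mean number of flows with a packet in a cell and a second packet in $U$ is at most $C\Lambda n_k(n_k+n')/N$. For any given instant, the mean number of flows with a packet in a cell and another within $\Lambda$ of that instant is at most $C\Lambda n_k/N$. By the Mecke formula [15], the mean number of discarded candidates is thus at most $C\Lambda n_k^2/N$.

Since $\mathbb En_k^2\le C\mu^{2k}$ and $\mu^k\le N^{1-\varepsilon}$, we obtain

$$\mathbb En_{k+1}\ge\mu\,\mathbb En_k-C\mu^k\Lambda^2N^{-\varepsilon}.$$

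It follows that $\mathbb E(\tilde n_{k^*}-n_{k^*})=o(\mu^{k^*})$. With probability tending to one, therefore,

$$N^{1-\varepsilon}/\log N\le n_{k^*}\le N^{1-\varepsilon}\log N.$$

**Stage 2: finding a congested window.** Let $\beta=\psi_h'(\theta_h)$, which exceeds $1$ by strict convexity. Perform one advance by

$$v=\frac{(1-2\varepsilon)\log N}{\theta_h(\beta-1)}.$$

Let $V_i$ be the contribution of the newly revealed flows to $W_h$ in cell $i$. Given the past, the $V_i$ are independent compound Poisson variables. The Lévy measure of each is $\alpha v$ times the intensity measure of the values $l/R_h$ in $F_h$, less a positive measure. By (9), the latter has mass at most $Cv|U|/N=o(1)$.

Packet sizes are bounded, so $\log\mathbb Ee^{\theta_hV_i}=\alpha v\theta_h-o(1)$. Under the law tilted by $e^{\theta_hV_i}$, the variable $V_i$ has mean $\alpha\beta v-o(1)$ and variance $O(v)$. Applying Chebyshev's inequality under this law and undoing the tilt gives

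$$\mathbb P\big(|V_i-\alpha\beta v|\le v^{2/3}\big)\ge e^{-\alpha\theta_h(\beta-1)v-o(v)}\ge N^{-(1-2\varepsilon)}.$$

There are at least $N^{1-\varepsilon}/\log N$ cells, so this event occurs in one of them with probability tending to one. We end the level by a run to the earliest packet of $F_h$ in that cell, and keep only its lane active. The run adds $V_i-v$ to the score.

Altogether, level $h$ adds at least $(\alpha\beta-1)v-v^{2/3}-\varepsilon k^*$, which is

$$\Big[\frac{(\alpha\beta-1)(1-2\varepsilon)}{\theta_h(\beta-1)}-\frac{\varepsilon(1-\varepsilon)}{\log(1+\alpha\gamma_h\varepsilon)}+o(1)\Big]\log N.$$

As $N\to\infty$ and then $\varepsilon\to0$, the bracket tends to $1/\theta_h-1/\gamma_h$. The final score is a lower bound on $Z'_{H-1}$. This proves the second part of (6), and the theorem. ∎

### Lemmas

The first lemma says that gains must be paid for by steps.

**Lemma B.1.** *Fix $a_h>\gamma_h$ and $0<\varphi_h<\theta_h$ for all $h$. There is a variable $M\ge0$ with $\mathbb P(M>x)\le Ce^{-x}$ such that, on the event $\mathcal G$ of Lemma B.2, every admissible path satisfies:*

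*(a) $j\le C(1+M+u)$;*

*(b) if the traffic is diffuse, $\sum_{h=k}^H(\varphi_hG_h-a_hw_h)\le M+C$ for all $k$.*

*Proof.* Let $\gamma_{h,\eta}$ be the rate of pairs of packets in a common train of $F_{h+1}$ with slack at most $\eta N$. It does not depend on $N$, and it tends to $\gamma_h$ as $\eta\downarrow0$ by dominated convergence. Choose $\eta,\delta>0$ such that $e^\delta\gamma_{h,\eta}<a_h$ for all $h$. By convexity, we also have $\psi_h(\varphi_h)<\varphi_h$.

**Chains.** A *chain* moves a current packet backward, starting at the tagged packet. Some of the trains it visits are called *anchors*, and the tagged train is one of them. A *walk* of length $t>0$ goes back by time $t$ to a packet of a train not yet visited.

For some $k$, and for $h=H,\dots,k$ in turn, the chain performs the following operations in order.

1. One *reset*, of weight $1$. It goes to a packet of an anchor that is not later than the current packet.
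2. Any number of *transfers*, each of weight $e^{\delta-a_ht}$. A transfer is a walk of length $t$ to a packet of $F_{h+1}$, followed by a jump within its train of slack at most $\eta N$. That train becomes an anchor.
3. Any number of *marks*, each of weight $e^{-\varphi_ht}(e^{\varphi_hl/R_h}-1)$. A mark is a walk of length $t$ to a packet of $F_h$ of size $l$.
4. At most one *stop*, of weight $e^{-\varphi_ht}$. A stop is a walk of length $t$, and the train reached becomes an anchor.

The weight of a chain is the product of the weights of its operations. Let $\Sigma\ge1$ be the total weight of the chains with at most $\Lambda^3$ operations, and put $M=\log\Sigma$.

We claim that $\mathbb E\Sigma\le C$. Fix the number of operations of each kind at each level, and sum out the operations from last to first with Lemma B.4.

- A transfer contributes a factor of at most $(e^\delta\gamma_{h,\eta}+o(1))/a_h$.
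- A mark contributes at most $(\psi_h(\varphi_h)+o(1))/\varphi_h$.
- A stop contributes at most $C$.
- A reset has at most $C$ targets. Indeed, each transfer goes back by at least $N/C_0$ and a train lasts at most $CN$. So only the trains of the last $C$ transfers can be used, together with at most $H+1$ other anchors.

The first two factors are less than one, uniformly for large $N$. Summing the geometric series proves the claim, and Markov's inequality gives the tail of $M$.

**From paths to chains.** Take an admissible path on $\mathcal G$. By Lemma B.2, its jumps stay within trains and have slack at most $\eta N$. Within a level, the jumps thus lie in distinct trains and alternate with steps, and the last move is a jump.

We follow the path by a chain without marks, in such a way that every level of the path starts in an anchor. If some jump of level $h$ lies in an existing anchor, reset to the end of the last such jump. Otherwise, reset to the first packet of the level. Follow the remaining step-jump pairs as transfers. Finally, stop at the end of the run, unless its train is already an anchor.

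Every existing anchor contains a packet that is not earlier than the start of the level. A reset therefore skips a time of at most $CN$ in that level, and hence at most $C$ jumps. The chain for $k=1$ has weight at least $e^{\delta(j-C)-Cu}$, which proves (a).

For (b), call a packet of $F_h$ in the window of level $h$ *free* if its train never becomes an anchor and its flow has no packet in another window. A flow has at most one packet in a window. At most $C$ anchors meet a window, since successive transfers are at least $N/C_0$ apart. By Lemma B.2(c), all but $C$ of the packets of $F_h$ in the window are therefore free.

Any subset of the free packets of levels $H,\dots,k$ can be inserted as marks in the chain truncated after level $k$. Different subsets give different valid chains, each with at most $\Lambda^3$ operations by Lemma B.2(a). At level $h$, the transfers walk at most $w_h$ in total, and the marks and the stop at most $v_h$. Summing over the subsets gives

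$$\Sigma\ge\prod_{h=k}^H\Big(e^{-a_hw_h-\varphi_hv_h}\prod_{\text{free at level }h}e^{\varphi_hl/R_h}\Big)\ge\exp\Big(\sum_{h=k}^H(\varphi_hG_h-a_hw_h)-C\Big).\qquad∎$$

**Lemma B.2.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=O(N^{-2})$ on which every admissible path has the following properties.*

*(a) It lies in $[-CN\Lambda^2,0]$, and has $u\le C\Lambda$ and $j\le C\Lambda^2$. Its window at level $h$ contains at most $C\Lambda$ packets of $F_h$.*

*(b) Each of its jumps stays within a train and has slack at most $H\Lambda$.*

*(c) If the traffic is diffuse, any two of its windows are met by at most nine common flows.*

*Proof.* Let $J=\lceil\Lambda^2\rceil$, and take $\rho_0,\bar\rho$ from Lemma B.3. We define $\mathcal G$ by three conditions.

(G1) For all $h$ and all intervals $B\subseteq[-N^3,0]$, we have $W_h(B)\le\bar\rho|B|+\Lambda$. By Lemma B.3(b) applied to integer intervals, this fails with probability at most $CN^6e^{-\Lambda/C}$.

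(G2) No sequence of $J$ jumps, within distinct untagged trains and separated by single steps of total cost at most $H\Lambda$, starts in $[-N^3,0]$. By Lemma B.4, the mean number of such sequences is at most $N^3C^J(H\Lambda)^{J-1}/(J-1)!$. This is smaller than any power of $1/N$.

(G3) In the diffuse case, any two disjoint subintervals of $[-N^3,0]$ of length at most $\Lambda^2$ are met by at most nine common flows. To bound the probability of failure, cover the two subintervals by integer intervals of length $J+2$. By (9), an untagged flow has two distinct packets, one in each, with probability at most $C\Lambda^4/N^2$. Failure requires nine such flows, so it has probability at most $CN^6(C\Lambda^4/N)^9=O(N^{-2})$.

Consider an admissible path on $\mathcal G$. Lemma B.3(a) gives $G_h\le CN-(1-\rho_0)v_h$. The total cost and all run lengths are therefore at most $CN$. By (3), a jump costs at least the total length of the pauses it crosses, each of which lasts at least $N/C_0$. Hence every move goes back by at most $CN$.

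Suppose that the path leaves $[-N^3,0]$. Then some level contains $N^2/C$ consecutive moves inside this interval. Cut them into blocks of $2J$ moves. At most $CN$ blocks cost more than $\Lambda$, and at most one contains a jump within the tagged train. Some block therefore does neither. None of its jumps crosses a pause, so its steps and jumps alternate. This contradicts (G2).

Thus (G1) applies, and $G_h\le\Lambda-(1-\bar\rho)v_h$. The total cost is at most $H\Lambda$ and $u\le C\Lambda$. This gives (b) and, with (G3), also (c). By (G2), a level has at most $2J$ jumps. Finally, (G1) and the lower bound on packet sizes bound the number of packets in a window. This proves (a). ∎

**Lemma B.3.** *There are constants $\rho_0<\bar\rho<1$ such that, for every interval $B$ and $x\ge0$:*

*(a) $W_h(B)\le\rho_0|B|+CN$;*

*(b) $\mathbb P(W_h(B)>\bar\rho|B|+x)\le Ce^{-x/C}$;*

*(c) if $|B|\le\Lambda^2$, then $\mathbb P(W_h(B)>|B|+x)\le Ce^{-\theta_hx}$.*

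*Parts (b) and (c) also hold conditionally on the tagged flow.*

*Proof.* Part (a) follows by adding the arrival curves of the flows, with $\rho_0=\max_h(1-1/(C_0R_h))$.

Choose any $\bar\rho\in(\rho_0,1)$. By (a), it suffices to prove (b) for $|B|\le CN$. Each flow then contributes at most $C$ to $W_h(B)$, and each untagged flow contributes at most $\rho_0|B|/N$ on average. For a small fixed $\varphi>0$, we have $e^{\varphi w}\le1+\varphi w\bar\rho/\rho_0$ on $[0,C]$. By independence, $\mathbb Ee^{\varphi W_h(B)}\le Ce^{\varphi\bar\rho|B|}$.

In (c), each flow has at most one packet in $B$, so

$$\mathbb Ee^{\theta_hW_h(B)}\le C\big(1+|B|\psi_h(\theta_h)/N\big)^{N-1}\le Ce^{\theta_h|B|}.$$

Markov's inequality gives (b) and (c). The contribution of the tagged flow was bounded deterministically in both cases. ∎

For the last lemma, let $p_0$ be the tagged packet. Call $(p_1,\dots,p_k)$ a *backward sequence* if $p_0,\dots,p_k$ lie in distinct trains and have decreasing emission times. Let $\mathcal R_k$ record, for each of $p_0,\dots,p_k$, the packet, its flow, the profile of that flow, and its whole train.

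**Lemma B.4.** *Let $g(p)\in[0,C]$ depend only on the profile of $p$ and on its train as seen from $p$. Let $\langle g\rangle$ be the mean, per unit time, of the sum of $g$ over the packets of all flows. For every measurable $\Phi\ge0$, with sums over backward sequences,*

$$\mathbb E\sum_{(p_1,\dots,p_k)}\Phi(\mathcal R_{k-1},A_{p_k})\,g(p_k)\le\Big(\langle g\rangle+\frac{Ck}N\Big)\,\mathbb E\sum_{(p_1,\dots,p_{k-1})}\int\Phi(\mathcal R_{k-1},t)\,dt.\tag{8}$$

*If the traffic is diffuse, then for one stationary flow and Borel sets $B,B'$,*

$$\mathbb E\,\#\{(p,q):p\ne q,\ A_p\in B,\ A_q\in B'\}\le C|B||B'|/N^2.\tag{9}$$

*Proof.* We first show that, seen from a train and given the profile, the packets of the earlier trains have a mean density of at most $C/N$. By scaling, take $N=1$. Let $s_0>s_1>\cdots$ be the start times of this train and of its predecessors. Consider a packet of the train that starts at $s_{i+1}$, and condition on everything except the pause that follows that train. The emission time of the packet then has density at most $Ce^{-(s_i-t)/C_0}\mathbf 1_{t\le s_i}$. The $s_i$ are at least $1/C_0$ apart and a train has at most $C_0$ packets. Taking expectations and summing gives the bound.

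For (8), fix the flow of $p_k$. If it is not among the flows of $p_0,\dots,p_{k-1}$, it is independent of them, and Campbell's formula gives the factor $\langle g\rangle/N$. There are at most $N$ such choices.

Otherwise there are at most $k$ choices, and the train of $p_k$ precedes the earliest recorded train of its flow. By the renewal property, what precedes that train, as seen from it, is independent of the records given the profile. The first paragraph then gives the factor $C/N$.

For (9), apply Campbell's formula at the later packet of the pair. Pairs in different trains are covered by the first paragraph, and pairs in one train by diffuseness. ∎

## Appendix C: Proof of Theorem III.3

We use the ideal network and the notation of Appendix B. The parts of the lemmas used here do not require diffuse traffic. In all three cases the delay is at most $CN$, so $\mathcal G^c$ contributes $o(1)$ to its mean.

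(a) Let the finite set have $k_0$ elements, and take $M$ from Lemma B.1 for any valid $a_h,\varphi_h$. Let $x\ge1$. Suppose that $\mathcal G$ holds, that $M\le x$, and that some admissible path has value greater than $x$. Put $n=\lceil u+x\rceil$. Lemma B.1(a) gives $j\le Cn$.

The jumps that precede any given run span a total time equal to $N$ times a sum of at most $Cn$ spacings. This total has at most $(Cn)^{k_0}$ possible values. Steps and runs span at most $n$. Hence every window, enlarged to an integer interval, belongs to a deterministic family of at most $Cn^{k_0+2}$ intervals.

If $B_h$ is the window of level $h$, the value of the path is at most

$$\sum_h\big(W_h(B_h)-\bar\rho v_h\big)-(1-\bar\rho)u.$$

Some $h$ therefore has $W_h(B_h)-\bar\rho v_h\ge n/C$. Lemma B.3(b) and a union bound give

$$\mathbb P(Z_H>x,\ \mathcal G)\le Ce^{-x}+\sum_{n\ge x}Cn^{k_0+2}e^{-n/C}.$$

The right side is integrable in $x$ and does not depend on $N$.

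(b) Without regulators, the latency is the supremum over paths that make no moves. Their windows lie in $[-u,0]$, so the argument of (a) applies with $k_0=0$.

(c) We may take $H=2$. Up to a constant, $X_1+Y_1$ is the supremum over the paths that stay in place at level 2, jump within the tagged flow, and then make one run on link 1. The reductions of Appendix B preserve this form.

On $\mathcal G$, Lemma B.2(b) shows that the run of such an admissible path starts at one of the at most $C_0$ packets of the tagged train. Condition on the tagged flow, and round the length of the run up to an integer $v$. By Lemma B.3(b), the probability that some run from these packets gains more than $x$ is at most

$$\sum_{v\ge0}Ce^{-(x+(1-\bar\rho)v)/C}\le Ce^{-x/C}.$$

Integrating in $x$ completes the proof. ∎
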